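\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{col}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dm}{\delta_{\max}}
\newcommand{\ep}{\varepsilon}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\done}{\hfill$\square$\medskip}

\title{Eigenvalue Tails of Spatial Covariance Matrices:\\ Removing the Discretization Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For evenly spread sampling sites, Zhang (2023) bounded the tail sum of the eigenvalues $\lambda_{n,i}$ of a kernel matrix by the tail sum of the Karhunen--Lo\`eve eigenvalues $\lambda_i$ plus a remainder. That remainder is governed by the modulus of continuity of the process and can be far larger than the tail. We prove an inequality for continuous kernels and arbitrary sites in a convex or smooth domain, whose remainder measures only the departure from stationarity. It vanishes for every stationary kernel and for many nonstationary ones, leaving
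\[
\frac1n\sum_{i>m}\lambda_{n,i}\le C\Big(\frac{m+1}{m-k+1}\Big)^d\sum_{i>k}\lambda_i,\qquad 0\le k\le m .
\]
For stationary kernels $C$ depends on the domain alone. For evenly spread sites the factor is bounded once $m/k-1$ reaches the mesh size. Both statements are shown to be optimal on the cube. We also reduce the remainder on general compact domains, and show that it cannot be dropped for all continuous kernels.
\end{abstract}

\section{Introduction}

When a random field is observed at $n$ sites of a region $D\subset\R^d$, kriging and likelihood inference both require linear systems in the $n\times n$ covariance matrix $V_n$ to be solved. For large $n$ this matrix is usually replaced by a sparse one \citep{furrer} or by one of low rank \citep{banerjee,cressie}. The small eigenvalues of $V_n$ decide both how unstable the exact computation is and how much a low-rank replacement loses. One would like to read them off from the Karhunen--Lo\`eve (KL) eigenvalues of the field, which do not involve the sites.

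\citet{zhang} gave such a comparison for continuous kernels and deterministic sites. If the Voronoi cells have comparable volumes and diameters at most $\dm$, his Theorem 1 states that
\begin{equation}\label{eq:zhang}
\frac1n\sum_{i>k}\lambda_{n,i}\le C_1\sum_{i=k+1}^n\lambda_i+C_2\{1/c(\dm)-1\},
\end{equation}
where $c(\delta)$ is the infimum of $\{K(s,x)/K(x,x)\}^2$ over $s,x\in D$ with $\|s-x\|\le\delta$. For a nonconstant stationary kernel on a cube, the last term is at least of order $n^{-2/d}$. Thus (\ref{eq:zhang}) cannot detect the much smaller eigenvalues that cause numerical difficulty.

Other results on this question are of three kinds. For independent random sites, the normalized spectrum converges to the KL spectrum \citep{kg}, the expected tail is at most the KL tail \citep{st}, and finite-sample error bounds are available \citep{braun}. For deterministic sites, rates have been derived from smoothness of the kernel \citep{schaback,belkin,tang}. Recently \citet{janz} treated arbitrary designs in three smoothness regimes and found the exact order of the maximal effective dimension in each. Finally, \citet{takhanov} bounded the eigenvalues under all design measures by Kolmogorov widths in the uniform norm. His passage from these widths to the KL eigenvalues needs bounds on the eigenfunctions, as does the analysis of \citet{vakili}. \citet{janz} point out that the uniform boundedness assumed in the latter has not been verified even for the Mat\'ern and Gaussian kernels.

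We compare the two spectra directly, with no assumption on smoothness, eigenfunctions or sites. For stationary kernels the remainder in (\ref{eq:zhang}) disappears, and the constant is the same for all kernels. The price is a small shift of the index or an explicit factor, and we determine the exact trade-off between them. To our knowledge no comparison of this kind was previously known. The proof averages over translations of the whole design, which moves some sites out of $D$. The main step shows that enlarging $D$ by a layer of width $t$ shifts the index of the KL tail by a relative amount of order $t$ only.

Section 2 contains the main theorem and a companion for general domains. Section 3 gives the remainder-free inequalities and their consequences for conditioning, and Section 4 establishes optimality. All proofs of numbered results are in the Appendix.

\section{Eigenvalue Tails of the Kernel Matrix}

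Let $Y(s)$, $s\in\R^d$, be a real process with mean zero and continuous covariance $K$. Let $H$ be its closed linear span, with $\|Z\|_H^2=EZ^2$, and let $\Pi[Z|W]$ be the projection of $Z$ onto a subspace $W$. For a compact set $D$, we write $|D|>0$ for its volume and $\Delta(D)$ for its diameter. The volume of the unit ball is $v_d$. We call $D$ \emph{regular} if it is convex, or if it is the closure of a bounded open set with $C^2$ boundary.

The KL eigenvalues $\lambda_1\ge\lambda_2\ge\cdots\ge0$ are those of the integral operator with kernel $K$ on $L^2(D)$. For sites $s_1,\dots,s_n\in D$, the eigenvalues of $V_n=(K(s_i,s_j))$ are $\lambda_{n,1}\ge\dots\ge\lambda_{n,n}$. The sites enter our bound only through
\[
p_n(t)=\sup_{x\in\R^d}\frac1n\#\{i:\|s_i-x\|\le t\}\le1 .
\]
We say that the sites satisfy the \emph{Voronoi condition} if they are distinct and their Voronoi cells $D_{n,i}$ in $D$ obey $\max_i|D_{n,i}|\le\gamma\min_i|D_{n,i}|$. This is the condition behind (\ref{eq:zhang}), and $\dm=\max_i\Delta(D_{n,i})$. Each cell then has volume at least $|D|/(\gamma n)$, so that
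\begin{equation}\label{eq:pn}
p_n(t)\le\gamma v_d(t+\dm)^d/|D| .
\end{equation}

Let $\omega(r)=\sup\{\|Y(s)-Y(x)\|_H^2:\|s-x\|\le r\}$, and let $\omega_D(r)$ be the same supremum restricted to $s,x\in D$. For $B\ge1$ define the \emph{modulus of nonstationarity}
\begin{equation}\label{eq:eta}
\eta_B(r)=\sup_{\|h\|\le r}\ \inf_{\|U\|\le B}\ \sup_{s\in\R^d}\|Y(s+h)-UY(s)\|_H^2 ,
\end{equation}
where $U$ ranges over linear operators on $H$. The choice $U=I$ shows that $\eta_B\le\omega$. If $Y$ is stationary, its unitary shift gives $\eta_B=0$. A process given only on a convex $D$ can be extended by composing it with the nearest-point projection onto $D$, and then $\omega=\omega_D$.

Our main result is the following.

\begin{theorem}\label{main}
Let $D$ be regular and $B\ge1$. There is a constant $C$, depending only on $D$ and $B$, such that for every continuous $K$, all sites $s_1,\dots,s_n\in D$, all integers $0\le k\le m$ and all $0<r\le1$,
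\begin{equation}\label{eq:main}
\frac1n\sum_{i>m}\lambda_{n,i}\le C\,\frac{p_n(r\ep)}{(r\ep)^d}\Big\{\sum_{i>k}\lambda_i+\eta_B(r)\Big\},
\qquad \ep=\frac{m-k+1}{m+1}.
\end{equation}
\end{theorem}

Under the Voronoi condition with $\dm\le1$, the choice $m=2k$, $r=\dm$ and (\ref{eq:pn}) give
\[
\frac1n\sum_{i>2k}\lambda_{n,i}\le C\gamma\Big\{\sum_{i>k}\lambda_i+\eta_B(\dm)\Big\}.
\]
The new remainder can be much smaller than the old one even when it is not zero. Suppose that $Y(s)=Z(s,\vartheta(s))$, where the fields $Z(\cdot,\vartheta)$ are jointly stationary and Lipschitz in $\vartheta$ in mean square, and the parameter $\vartheta(s)$ is Lipschitz. Take for $U$ the shift of $Z$ followed by projection onto $H$. This gives $\eta_1(r)=O(r^2)$, however slowly $\omega(r)$ tends to zero.

A simpler argument improves (\ref{eq:zhang}) with no change of index and no assumption on the shape of $D$.

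\begin{theorem}\label{general}
Let $D$ be compact, $K$ continuous and $B\ge1$, and let the Voronoi condition hold. Let $\beta_n$ be the fraction of sites within distance $\dm$ of the boundary of $D$. Then for every $k\ge0$,
\[
\frac1n\sum_{i>k}\lambda_{n,i}\le\frac{2^{d+2}B^2\gamma}{|D|}\sum_{i>k}\lambda_i
+\min\big\{2\omega_D(\dm),\ 4\eta_B(\dm)+16\beta_n\,\omega(\dm)\big\}.
\]
\end{theorem}

The first entry of the minimum uses $K$ only on $D$ and is essentially Zhang's remainder. Indeed, if $K(s,x)>0$ whenever $s,x\in D$ and $\|s-x\|\le\delta$, then
\[
\omega_D(\delta)\le2\{1-c(\delta)^{1/2}\}\max_DK(s,s)\le\{1/c(\delta)-1\}\max_DK(s,s).
\]
The second entry is the improvement. On a Lipschitz domain $\beta_n=O(\dm)$, so for stationary kernels it gains a factor $\dm$.

\section{Kernels with Bounded Shifts}

\subsection{Inequalities without a Remainder}

Write $K_h(s,x)=K(s+h,x+h)$, and write $K\preceq K'$ if $K'-K$ is positive semidefinite. We say that $K$ has \emph{bounded shifts}, with constant $B\ge1$, if $K_h\preceq B^2K$ for $\|h\|\le1$. Equivalently, $Y(s)\mapsto Y(s+h)$ extends to a linear operator of norm at most $B$. In that case $\eta_B(1)=0$. Shift operators for nonstationary processes were studied by \citet{getoor} and \citet{tt}.

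The class contains every stationary kernel, with $B=1$. It is closed under sums and, by Schur's product theorem, under products. It contains $1+s'x$, with $B=2$, and hence the polynomial kernels $(1+s'x)^p$. It also contains every $K$ with $aK^0\preceq K\preceq bK^0$ for a stationary $K^0$ and $a,b>0$. An example is any kernel whose reproducing kernel Hilbert space is a Sobolev space on $\R^d$ with an equivalent norm.

\begin{col}\label{free}
Let $K$ be continuous with bounded shifts. The following hold for all $k\ge0$, with constants $C$ depending only on $D$ and $B$.

\noindent{\rm(a)} If $D$ is regular, then for arbitrary sites and all $m\ge k$,
\begin{equation}\label{eq:any}
\frac1n\sum_{i>m}\lambda_{n,i}\le C\Big(\frac{m+1}{m-k+1}\Big)^d\sum_{i>k}\lambda_i .
\end{equation}
{\rm(b)} If $D$ is regular and the Voronoi condition holds, then
\begin{align}
\frac1n\sum_{i>(1+\dm)k}\lambda_{n,i}&\le C\gamma\sum_{i>k}\lambda_i,\label{eq:shift}\\
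\frac1n\sum_{i>k}\lambda_{n,i}&\le C\gamma(1+k\dm)^d\sum_{i>k}\lambda_i.\label{eq:same}
\end{align}
{\rm(c)} If $D$ is any compact set with nonempty interior, there is an integer $J$ depending only on $D$ such that $n^{-1}\sum_{i>2Jk}\lambda_{n,i}\le C\sum_{i>k}\lambda_i$ for arbitrary sites.
\end{col}

When $D$ is an interval, $k\dm\le\gamma|D|$ for $k\le n$. Then (\ref{eq:same}) bounds the matrix tail by a constant times the KL tail at the same index. In higher dimensions this remains true for $k\le1/\dm$.

\subsection{Individual Eigenvalues and Conditioning}

Corollary 1 of \citet{zhang} states that $\lambda_{n,1}/\lambda_{n,i}\to\infty$ as $i\to\infty$ for evenly spread sites. For kernels with bounded shifts we obtain a rate that holds for all sites.

\begin{col}\label{cond}
Let $D$ be regular and let $K\not\equiv0$ be continuous with bounded shifts. For arbitrary sites and $1\le i\le n$,
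\[
\frac{\lambda_{n,i}}n\le C\min\Big\{\frac1i\sum_{j>i/2}\lambda_j,\ \ i^d\sum_{j\ge i}\lambda_j\Big\},\qquad\frac{\lambda_{n,1}}n\ge c_K>0,
\]
where $C$ depends only on $D$ and $B$, and $c_K$ only on $D$ and $K$.
\end{col}

If $\lambda_i$ is regularly varying with index below $-1$, the first entry gives $\lambda_{n,i}=O(n\lambda_i)$ uniformly over designs. If $\log\lambda_i\sim-bi^\alpha$ with $b,\alpha>0$, the second gives $\lambda_{n,i}\le n\exp\{-(b-o(1))i^\alpha\}$ with the same constant $b$. An inequality that multiplies the index by a fixed factor would lose this constant.

\section{Optimality of the Bounds}

\begin{theorem}\label{sharp}
Let $D=[0,1]^d$. There is a constant $C_d$ such that the following hold.

\noindent{\rm(a)} For all $0\le k\le m$ there are a continuous stationary kernel and distinct sites with
\[
\frac1n\sum_{i>m}\lambda_{n,i}\ge\frac12,\qquad\sum_{i>k}\lambda_i\le C_d\Big(\frac{m-k+1}{m+1}\Big)^d .
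\]
{\rm(b)} Let the sites form the grid $\{0,1/N,\dots,1\}^d$. For every $k<n$ of the form $4l-1$, $l\ge1$, there is a continuous stationary kernel with
\[
\frac1n\sum_{i>k}\lambda_{n,i}\ge\frac1n,\qquad\sum_{i>k}\lambda_i\le C_dk^{-d}.
\]
{\rm(c)} For every sequence of positive integers $G_1,G_2,\dots$ there is a continuous kernel such that, for each $k\ge1$, some grid as in {\rm(b)} satisfies $n^{-1}\sum_{i>G_k}\lambda_{n,i}>G_k\sum_{i>k}\lambda_i$.
\end{theorem}

By (a), the best factor in (\ref{eq:any}) that is valid for all stationary kernels on the cube has exactly the stated order, for every pair $k\le m$.

The grid in (b) has $\gamma\le2^d$ and $\dm\asymp n^{-1/d}$, so the factor $(k\dm)^d$ in (\ref{eq:same}) is attained. It follows that for $d\ge2$ the relative shift $\dm$ in (\ref{eq:shift}) cannot be replaced by any $\theta_n=o(\dm)$. To see this, choose $k$ with $k\theta_n<1$ and $k\dm\to\infty$.

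By (c), continuity alone permits no remainder-free inequality, whatever factor and change of index depending on $k$ are allowed.

\section{Concluding Remarks}

For a stationary field, the KL eigenvalues control the spectrum of the covariance matrix at every scale and for every design. In particular, no placement of the sites avoids the ill-conditioning in Corollary \ref{cond}. The same applies to stationary tapered covariances.

Two questions remain. The examples in Theorem \ref{sharp} use the corners of the cube, and we do not know whether the exponent $d$ in (\ref{eq:any}) can be lowered on smooth domains. For domains that are neither convex nor smooth we have only Theorem \ref{general} and Corollary \ref{free}(c), and we do not know whether the multiple $2J$ can be brought close to one.

\section{Appendix}

Let $\mu$ be a finite measure with compact support, and define $S:L^2(\mu)\to H$ by $Sf=\int fY\,d\mu$. The operator $\mathcal K=S^*S$ is the integral operator with kernel $K$. It has the same nonzero eigenvalues as $\Sigma_\mu=SS^*=\int Y(s)\otimes Y(s)\,d\mu(s)$. Let $T_k(K,\mu)$ be the sum of these eigenvalues with the $k$ largest omitted. A compact set in place of $\mu$ stands for Lebesgue measure on that set. If $\mu_n$ is the empirical measure of the sites, then
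\[
T_k(K,\mu_n)=\frac1n\sum_{i>k}\lambda_{n,i},\qquad T_k(K,D)=\sum_{i>k}\lambda_i .
\]
Ky Fan's principle, applied to $\Sigma_\mu$ and to $\mathcal K$, gives
\begin{equation}\label{eq:fan}
T_k(K,\mu)=\min_{\dim W\le k}\int\|Y(s)-\Pi[Y(s)|W]\|_H^2\,d\mu(s)=\min_{\operatorname{rank}P\le k}\tr\{(I-P)\mathcal K\},
\end{equation}
where $P$ ranges over orthogonal projections in $L^2(\mu)$. The first expression is a minimum of nonnegative linear functionals of $\mu$, and the second of $K$. Hence $T_k$ is monotone, positively homogeneous and concave in each argument. We use concavity in the form that the value at a mixture is at least the mixture of the values. Concavity in $\mu$ is also the basis of the bound for random sites in \citet{st}.

\begin{lemma}\label{pert}
Suppose that $Y'(s)=UY(s)+Z(s)$ on the support of $\mu$, with $U$ bounded and linear. Let $K'$ and $\mathcal K'$ be the kernel and integral operator of $Y'$. For every orthogonal projection $P$,
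\[
\tr\{(I-P)\mathcal K'\}\le2\|U\|^2\tr\{(I-P)\mathcal K\}+2\int\|Z\|_H^2\,d\mu .
\]
In particular $T_k(K',\mu)\le2\|U\|^2T_k(K,\mu)+2\int\|Z\|_H^2\,d\mu$.
\end{lemma}

\noindent\textbf{Proof.} In the Hilbert--Schmidt norm, $\tr\{(I-P)\mathcal K\}=\|S(I-P)\|_{\rm HS}^2$. The operator $S'$ belonging to $Y'$ satisfies $\|S'-US\|_{\rm HS}^2=\int\|Z\|_H^2\,d\mu$. Apply the triangle inequality and (\ref{eq:fan}).\done

\begin{lemma}\label{geom}
If $D$ is regular, there are a compact set $Q$ containing the unit ball, a Lipschitz map $\psi:D\to Q$ and $t_0>0$ such that
\[
D+tQ\subset\{x+t\psi(x):x\in D\}\qquad(0<t\le t_0).
\]
\end{lemma}

\noindent\textbf{Proof.} Suppose $D$ is convex. It contains a ball with some centre $x_0$ and radius $\rho$. Put $Q=(D-x_0)/\rho$, $\psi(x)=(x-x_0)/\rho$ and $t_0=1$. For $y,z\in D$, the point $x=(\rho y+tz)/(\rho+t)$ lies in $D$ and satisfies $x+t\psi(x)=y+t(z-x_0)/\rho$.

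Suppose the boundary is $C^2$, with outer unit normal $\mathbf n$. For small $t_0$, the map $(y,u)\mapsto y+u\mathbf n(y)$ is a $C^1$ diffeomorphism from $\partial D\times(-2t_0,2t_0)$ onto the $2t_0$-neighbourhood of $\partial D$. Let $Q$ be the unit ball. Put $\psi(y+u\mathbf n(y))=(1-|u|/t_0)_+\,\mathbf n(y)$, and $\psi=0$ elsewhere. This map is Lipschitz. The map $x\mapsto x+t\psi(x)$ fixes the points at depth at least $t_0$, and sends each normal segment $-t_0\le u\le0$ onto $-t_0\le u\le t$.\done

The next lemma is the main step. Its proof uses the ridge leverage function, which was studied for stationary kernels on an interval by \citet{avron}. Shifts were used to compare leverage scores of Fourier matrices by \citet{eldar}.

\begin{lemma}\label{enlarge}
Let $D$ be regular and $Q$ as in Lemma \ref{geom}. There is $c_0\in(0,1/5]$, depending only on $D$, with the following property. Suppose that $K_h\preceq e^{\Lambda\|h\|}K$ for all $h\in\R^d$, where $\Lambda\ge1$. Let $0\le k\le m$, $\ep=(m-k+1)/(m+1)$ and $t=c_0\ep/\Lambda$. Then
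\[
T_m(K,D+tQ)\le5\,T_k(K,D).
\]
\end{lemma}

\noindent\textbf{Proof.} Put $a=\max_{x\in Q}\|x\|+d\Lip(\psi)\ge1$, $c_0=\min\{t_0,1/(5a)\}$ and $D'=D+tQ$. Fix $\tau>0$. For a compact set $A$ define
\begin{align}
\ell_A(x)&=\big(Y(x),(\Sigma_A+\tau I)^{-1}Y(x)\big)_H\nonumber\\
&=\min_{f\in L^2(A)}\Big\{\frac1\tau\Big\|Y(x)-\int_Af(y)Y(y)\,dy\Big\|_H^2+\int_Af^2\Big\}.\label{eq:lev}
\end{align}
The second equality is the ridge regression identity, with minimizer $f=S^*(SS^*+\tau I)^{-1}Y(x)$. Also $\int_A\ell_A=\tr\{\Sigma_A(\Sigma_A+\tau I)^{-1}\}$.

Let $x\in D$ and $h=t\psi(x)$, so that $D+h\subset D'$. By hypothesis there is an operator $U$ with $UY(y)=Y(y+h)$ for all $y$ and $\|U\|^2\le e^{\Lambda\|h\|}$. Let $f$ attain $\ell_D(x)$ in (\ref{eq:lev}). Then $f(\cdot-h)$, extended by zero, is admissible for $\ell_{D'}(x+h)$. It has the same $L^2$ norm, and its residual is $U$ applied to the residual of $f$. Therefore
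\[
\ell_{D'}(x+t\psi(x))\le e^{\Lambda t\|\psi(x)\|}\,\ell_D(x)\qquad(x\in D).
\]
The image of $D$ under $x\mapsto x+t\psi(x)$ contains $D'$, and this map multiplies volumes by at most $(1+t\Lip(\psi))^d$. Applying this to the level sets of $\ell_{D'}$ gives
\begin{equation}\label{eq:dim}
\int_{D'}\ell_{D'}\le(1+t\Lip(\psi))^d\int_D\ell_{D'}(x+t\psi(x))\,dx\le e^{a\Lambda t}\int_D\ell_D\le\Big(1+\frac\ep4\Big)\int_D\ell_D .
\end{equation}
The last step uses $a\Lambda t\le\ep/5$ and $\ep\le1$.

Let $\lambda_i'$ be the ordered eigenvalues on $D'$, and put $F(u)=u/(u+\tau)$. Then (\ref{eq:dim}) reads $\sum_iF(\lambda_i')\le(1+\ep/4)\sum_iF(\lambda_i)$. Since $D\subset D'$, we have $\Sigma_D\preceq\Sigma_{D'}$ and hence $\lambda_i\le\lambda_i'$. We may therefore cancel the first $k$ terms. With $q=m-k+1\ge\ep k$ and $T=T_k(K,D)$,
\[
\sum_{i>k}F(\lambda_i')\le\frac\ep4\sum_{i\le k}F(\lambda_i)+\frac54\sum_{i>k}F(\lambda_i)\le\frac q4+\frac{5T}{4\tau}.
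\]
Take any $\tau>5T/q$, so that the right side is at most $q/2$. Each of the $q$ terms with $k<i\le m+1$ is at least $F(\lambda'_{m+1})$. Thus $F(\lambda_{m+1}')\le1/2$, that is, $\lambda'_{m+1}\le\tau$. For $i>m$ it follows that $\lambda_i'\le2\tau F(\lambda_i')$. Summing gives $\sum_{i>m}\lambda_i'\le\tau q$. Now let $\tau\downarrow5T/q$.\done

\pf{Proof of Theorem \ref{main}.} We may assume $\eta_B(r)<\infty$. It suffices to prove (\ref{eq:main}) with an arbitrary $\eta>\eta_B(r)$ in place of $\eta_B(r)$.

\emph{Step 1: averaging the kernel.} We use a weighted form of the classical device of averaging an inner product over a group \citep{nagy}. For $h\in\R^d$ let $j=j(h)=\lfloor\|h\|/r\rfloor+1$. By (\ref{eq:eta}) there is $U$ with $\|U\|\le B$ and $\|Y(s+h/j)-UY(s)\|_H^2\le\eta$ for all $s$. A telescoping sum gives
\begin{equation}\label{eq:tele}
\|Y(s+h)-U^jY(s)\|_H\le jB^{j-1}\eta^{1/2}\le(2B)^j\eta^{1/2},\qquad\|U^j\|\le(2B)^j .
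\end{equation}
Put $L=1+2\log(2B)$ and $\Lambda=L/r\ge1$. Let $g$ be the probability density on $\R^d$ proportional to $e^{-\Lambda\|h\|}$. Then
\begin{equation}\label{eq:moment}
\int(2B)^{2j(h)}g(h)\,dh\le4B^2\int e^{(L-1)\|h\|/r}g(h)\,dh=4B^2L^d ,
\end{equation}
and $\pi_0=\int_{\|h\|\le r}g(h)\,dh>0$ depends only on $d$ and $B$. Define
\[
\tilde K=\int K_h\,g(h)\,dh .
\]
By (\ref{eq:tele}), (\ref{eq:moment}) and dominated convergence, $\tilde K$ is a continuous covariance. Since $g(u-h)\le e^{\Lambda\|h\|}g(u)$,
\begin{equation}\label{eq:lip}
\tilde K_h\preceq e^{\Lambda\|h\|}\tilde K\qquad(h\in\R^d).
\end{equation}

Let $P$ attain $T_k(K,D)$ in (\ref{eq:fan}), and let $\mathcal K_h$ be the integral operator of $K_h$ on $L^2(D)$. Lemma \ref{pert} and (\ref{eq:tele}) give
\[
\tr\{(I-P)\mathcal K_h\}\le2(2B)^{2j(h)}\{T_k(K,D)+|D|\eta\}.
\]
The left side is linear in the kernel, so integration against $g$ yields
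\begin{equation}\label{eq:up}
T_k(\tilde K,D)\le8B^2L^d\{T_k(K,D)+|D|\eta\}.
\end{equation}

For $\|h\|\le r$, apply (\ref{eq:eta}) to $-h$. This gives an operator $U$ with $\|U\|\le B$ and $\|Y(s)-UY(s+h)\|_H^2\le\eta$ for all $s$. By Lemma \ref{pert}, $T_m(K,\mu_n)\le2B^2T_m(K_h,\mu_n)+2\eta$. Integrate against $g$ over $\|h\|\le r$ and use concavity in the kernel:
\begin{equation}\label{eq:down}
T_m(K,\mu_n)\le2B^2\pi_0^{-1}\,T_m(\tilde K,\mu_n)+2\eta .
\end{equation}

\emph{Step 2: averaging the design.} Let $t=c_0\ep/\Lambda$, and let $\mu_n^h$ be the empirical measure of the points $s_i+h$. For $\|h\|\le t$, (\ref{eq:lip}) implies $\tilde K\preceq e^{\Lambda t}\tilde K_h\preceq2\tilde K_h$. Hence
\[
T_m(\tilde K,\mu_n)\le2T_m(\tilde K_h,\mu_n)=2T_m(\tilde K,\mu_n^h).
\]
The uniform mixture of the $\mu_n^h$ over $\|h\|\le t$ is supported in $D+tQ$ and has density at most $p_n(t)/(v_dt^d)$. Concavity and monotonicity in the measure, followed by Lemma \ref{enlarge} for $\tilde K$, give
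\begin{equation}\label{eq:mid}
T_m(\tilde K,\mu_n)\le\frac{2p_n(t)}{v_dt^d}\,T_m(\tilde K,D+tQ)\le\frac{10\,p_n(t)}{v_dt^d}\,T_k(\tilde K,D).
\end{equation}

\emph{Step 3: conclusion.} Since $t=(c_0/L)r\ep\le r\ep$, we have $p_n(t)/t^d\le(L/c_0)^dp_n(r\ep)/(r\ep)^d$. Combining (\ref{eq:up}), (\ref{eq:down}) and (\ref{eq:mid}) gives (\ref{eq:main}) with an additional term $2\eta$. For $0<u\le1$, the set $D$ is covered by at most $C_Du^{-d}$ balls of radius $u$, so
\begin{equation}\label{eq:pigeon}
p_n(u)\ge u^d/C_D .
\end{equation}
The additional term is therefore absorbed by increasing $C$.\done

\pf{Proof of Theorem \ref{general}.} Write $\delta=\dm$. Let $x_1,\dots,x_n$ be any points, with empirical measure $\nu$. Lemma \ref{pert}, applied to the processes $s_i\mapsto Y(s_i)$ and $s_i\mapsto Y(x_i)$, gives for every bounded $U$
\begin{equation}\label{eq:couple}
T_k(K,\mu_n)\le2\|U\|^2T_k(K,\nu)+\frac2n\sum_{i=1}^n\|Y(s_i)-UY(x_i)\|_H^2 .
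\end{equation}
First take $U=I$ and $x_i$ uniform on $D_{n,i}$. The last term is at most $2\omega_D(\delta)$. The mean of $\nu$ has density at most $\gamma/|D|$ on $D$, so concavity gives $ET_k(K,\nu)\le\gamma T_k(K,D)/|D|$. This proves the bound with the first entry of the minimum.

For the second entry, fix $\eta>\eta_B(\delta)$ and let $h$ be uniform on the ball of radius $\delta$. Put $x_i=s_i+h$ if $s_i$ is farther than $\delta$ from the boundary, and take $x_i$ uniform on $D_{n,i}$ otherwise. All $x_i$ lie in $D$. By (\ref{eq:pn}), the mean of $\nu$ has density at most $(2^d+1)\gamma/|D|$.

For each $h$ choose $U$ with $\|U\|\le B$ and $\sup_x\|Y(x-h)-UY(x)\|_H^2\le\eta$. A site of the first kind contributes at most $\eta$ to the sum in (\ref{eq:couple}). For a site of the second kind,
\begin{align*}
\|Y(s_i)-UY(x_i)\|_H&\le\|Y(s_i)-Y(x_i)\|_H+\|Y(x_i)-Y(x_i-h)\|_H+\eta^{1/2}\\
&\le2\omega(\delta)^{1/2}+\eta^{1/2}.
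\end{align*}
Thus $T_k(K,\mu_n)\le2B^2T_k(K,\nu)+4\eta+16\beta_n\omega(\delta)$ for every realization. Take expectations, use concavity, and let $\eta\downarrow\eta_B(\delta)$.\done

\pf{Proof of Corollary \ref{free}.} Take $r=1$ in Theorem \ref{main}. Part (a) follows from $p_n\le1$.

In (b), the factor in (\ref{eq:main}) is at most $C\gamma(1+\dm/\ep)^d$ by (\ref{eq:pn}), and $\dm\le\Delta(D)$. For $m=\lfloor(1+\dm)k\rfloor$ we have $1/\ep=1+k/(m-k+1)\le1+1/\dm$, which gives (\ref{eq:shift}). For $m=k$ we have $1/\ep=k+1$, which gives (\ref{eq:same}).

For (c), choose a closed ball $D_0\subset D$ and cover $D$ by $D_0+h_1,\dots,D_0+h_J$. Divide the sites into $J$ groups accordingly, with sizes $n_j$ and empirical measures $\mu^{(j)}$, ignoring empty groups. Translate group $j$ into $D_0$, use $K_{h_j}\preceq B^{2\lceil\|h_j\|\rceil}K$, and apply (a) on $D_0$. This gives
\[
T_{2k}(K,\mu^{(j)})\le CT_k(K,D_0)\le CT_k(K,D).
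\]
The sum of the optimal subspaces in (\ref{eq:fan}) has dimension at most $2Jk$. Hence $T_{2Jk}(K,\mu_n)\le\sum_j(n_j/n)T_{2k}(K,\mu^{(j)})$, and (c) follows.\done

\pf{Proof of Corollary \ref{cond}.} For $m<i$ we have $(i-m)\lambda_{n,i}\le\sum_{j>m}\lambda_{n,j}$. The first entry comes from (\ref{eq:any}) with $k=\lfloor i/2\rfloor$ and $m=\lfloor3i/4\rfloor$, for which $i-m\ge i/4$ and $\ep\ge1/4$. The second comes from $k=m=i-1$.

If $K(s,s)=0$ at one point, bounded shifts force $K\equiv0$. So there are $u\in(0,1]$ and $b>0$ with $K(s,x)\ge b$ for all $s,x\in D$ such that $\|s-x\|\le2u$. Some ball of radius $u$ contains $np_n(u)$ sites, and their indicator vector has Rayleigh quotient at least $bnp_n(u)$. Now use (\ref{eq:pigeon}).\done

\pf{Proof of Theorem \ref{sharp}.} Parts (a) and (b) use one construction: a large periodic field plus an antiperiodic one. The first imitates the second except near two opposite corners of the cube.

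Fix an integer $l\ge1$ and $0\le\kappa<1$. Let $t(x)=\sum_ia_ix_i$, where $a_i\ge1/(2d)$ and $\sum_ia_i=1+\kappa$. Put $k_0=4l-1$ and $\Theta=\{\pm\frac12,\pm\frac32,\dots,\pm(l-\frac12)\}$. With $u=t(s)-t(x)$, define
\[
K^{(1)}(s,x)=\sum_{\theta\in\mathbb Z,\ |\theta|<2l}e^{2\pi\mathrm i\theta u},\qquad
K^{(2)}(s,x)=\frac1{2l}\sum_{\theta\in\Theta}e^{2\pi\mathrm i\theta u}=\frac{\sin2\pi lu}{2l\sin\pi u}.
\]
For $M>0$, the kernel $K=MK^{(1)}+K^{(2)}$ is a real, continuous, stationary covariance.

\emph{The KL tail.} We claim that for every $M$,
\begin{equation}\label{eq:KLsmall}
T_{k_0}(K,D)\le C_d(\kappa+1/l)^d .
\end{equation}
Let $l_1=\lceil2l/d\rceil$ and consider the Jackson kernel $\{\sin(\pi l_1u/2)/\sin(\pi u/2)\}^{2d}$. It is a trigonometric polynomial in $\pi u$ of degree $d(l_1-1)\le2l-1$. It is at most $|u|^{-2d}$ on $[-1,1]$ and at least $(2l_1/\pi)^{2d}$ for $|u|\le1/l_1$. Normalize it to a probability density on $[-1,1]$. Its mass outside $[-z,z]$ is then at most $\min\{1,C_d(lz)^{1-2d}\}$, and so at most $C_d(lz)^{-d}$.

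Let $\sigma$ be the periodic convolution of this density with the square wave $(-1)^{\lfloor u\rfloor}$, which has only odd harmonics. Then $\sigma$ is a linear combination of the $e^{2\pi\mathrm i\theta u}$, $\theta\in\Theta$, and $|\sigma|\le1$. With $z(x)=\max[0,\min\{t(x),1-t(x)\}]$,
\[
|1-\sigma(t(x))|\le C_d\min\{1,(lz(x))^{-d}\}.
\]
Let $P$ project onto the $k_0$-dimensional range of $K^{(1)}$ in $L^2(D)$, complexified, and put $e_\theta(x)=e^{2\pi\mathrm i\theta t(x)}$. For $\theta\in\Theta$, the product $\sigma(t(x))e_\theta(x)$ has integer frequencies of modulus below $2l$, so it lies in this range. By (\ref{eq:fan}),
\[
T_{k_0}(K,D)\le\frac1{2l}\sum_{\theta\in\Theta}\|(I-P)e_\theta\|^2\le\int_D|1-\sigma(t(x))|^2dx .
\]
Since $a_i\ge1/(2d)$, the set $\{x\in D:z(x)\le u\}$ has volume at most $2\{2d(u+\kappa)\}^d$. A dyadic decomposition bounds the integral by $C_d\sum_{b\ge0}4^{-db}(2^b/l+\kappa)^d$. This proves (\ref{eq:KLsmall}).

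\emph{The matrix tail.} Let $1\le J\le2l$ and $R\ge1$. Suppose that for each $b=0,\dots,J-1$ the design contains $R$ sites with $t=b/(2l)$ and $R$ sites with $t=1+b/(2l)$. Suppose also that $t$ takes at least $k_0$ distinct values modulo 1 on the design. We claim that for $k_0\le m<n$,
\begin{equation}\label{eq:big}
\liminf_{M\to\infty}\sum_{i>m}\lambda_{n,i}\ge2R(J-m+k_0).
\end{equation}
Write $V_n=MV^{(1)}+V^{(2)}$. By Vandermonde's determinant, $V^{(1)}$ has rank $k_0$. Let $w_b\in\R^n$ equal $1$ on the first $R$ sites belonging to $b$, $-1$ on the other $R$, and $0$ elsewhere. These vectors are orthogonal with $\|w_b\|^2=2R$, and $V^{(1)}w_b=0$ by periodicity. The kernel $K^{(2)}$ changes sign under $u\mapsto u+1$ and vanishes at $u=b/(2l)$ for $0<|b|<2l$. Hence $w_b'V^{(2)}w_c=4R^2\delta_{bc}$. The Rayleigh quotient of $V^{(2)}$ therefore equals $2R$ on the $J$-dimensional span $W$ of the $w_b$.

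Let $P_M$ be a projection of rank $n-m$ with $\tr(P_MV_n)=\sum_{i>m}\lambda_{n,i}$. This sum is at most $\tr V^{(2)}$, so $\tr(P_MV^{(1)})\to0$. Any limit point $P_\infty$ thus projects onto a subspace of $\ker V^{(1)}$ of codimension $m-k_0$. That subspace meets $W$ in dimension at least $J-m+k_0$, so $\tr(P_\infty V^{(2)})\ge2R(J-m+k_0)$. Since $\tr(P_MV_n)\ge\tr(P_MV^{(2)})$, this proves (\ref{eq:big}).

\emph{Part (a).} Put $l=\lfloor(k+1)/4\rfloor$, $k_0=4l-1$ and $J=2(m-k_0+1)$. Then $k-3\le k_0\le k$, $J\le8(m-k+1)$ and $m+1=4l-1+J/2$.

If $J>2l$, which includes the case $l=0$, then $\ep\ge1/20$. Take $2(m+1)$ distinct sites and a product of triangular correlation functions with range so short that $V_n=I$. Since $\sum_i\lambda_i=1$, both inequalities hold.

If $J\le2l$, put $\kappa=(J-1)/(2l)$, $a_i=(1+\kappa)/d$ and $R=k_0$. Take the $2JR$ sites required above, allowing repetitions, and $k_0$ further sites with distinct values of $t$ modulo 1. Then $n=(2J+1)R>m$, and the right side of (\ref{eq:big}) equals $(J+2)R>n/2$. Fix $M$ so large that $\sum_{i>m}\lambda_{n,i}>n/2$. By continuity, this strict inequality survives a small perturbation that makes the sites distinct. Finally $m+1\le5l$, so $\kappa+1/l\le J/l\le40\ep$, and (\ref{eq:KLsmall}) gives the bound on the KL tail.

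\emph{Part (b).} Put $\kappa=0$ and choose the $a_i$ so that $t$ is injective on the grid. This excludes only finitely many hyperplanes. The corners $(0,\dots,0)$ and $(1,\dots,1)$ have $t=0$ and $t=1$, and $t$ takes $n-1\ge k$ distinct values modulo 1. Apply (\ref{eq:KLsmall}) and (\ref{eq:big}) with $m=k_0=k$ and $J=R=1$, and take $M$ large.

\emph{Part (c).} List the dyadic points of $D$ as $x_1,x_2,\dots$ so that each dyadic grid is an initial segment. Let $\alpha_1\ge\alpha_2\ge\cdots>0$ be numbers to be chosen. Take continuous functions $0\le\phi_j\le1$ with $\phi_j(x_j)=1$, $\phi_j(x_i)=0$ for $i<j$, and $\int_D\phi_j^2\le\alpha_j$. Put $K(s,x)=\sum_j2^{-j}\phi_j(s)\phi_j(x)$. This kernel is continuous, and $\sum_{i>k}\lambda_i\le\alpha_{k+1}$ by (\ref{eq:fan}).

The matrix $(\phi_j(x_i))_{i,j\le n}$ is triangular with unit diagonal. So for the sites $x_1,\dots,x_n$ we have $\det V_n\ge2^{-n^2}$. Since $\lambda_{n,1}\le n$, it follows that $\lambda_{n,n}/n\ge2^{-n^2}n^{-n}$, whatever the $\alpha_j$ are. For each $k$ take a dyadic grid of size $n>G_k$, and choose $\alpha_{k+1}<2^{-n^2}n^{-n}/G_k$.\done

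\end{document}
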